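# Conditioning on Every Coalition: When Conditional Mean Embeddings Can Be Well Specified

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness guarantee for observational RKHS-SHAP assumes that, for every coalition, the conditional mean embedding (CME) of the missing features lies in a vector-valued RKHS. We ask which distributions satisfy this assumption. For the RBF kernel, they are exactly the finitely supported ones. For any bounded kernel with a dense RKHS, the constant in the guarantee is at least the exponential of a mutual information, and it is infinite for correlated Gaussian features. We then consider a single well-specified CME, a standard hypothesis in kernel learning theory. We give a necessary and sufficient condition for one to exist, in terms of the cost of approximating constant functions, and evaluate it for RBF, rational quadratic and Matérn kernels. With RBF kernels, an input with a density and a bounded output, a well-specified CME exists if and only if the output has strictly more coordinates than the input. With inverse multiquadric kernels, none exists in any dimension.

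## 1 Introduction

Observational Shapley values explain a prediction through conditional expectations of the model, one for each coalition of features. Chau et al. [1] showed that for kernel machines these can be computed from CMEs, without density estimation. They also bounded the change in the explanation under a perturbation of the input. The bound is proportional to a constant $M_\Gamma$, the largest squared norm of the CMEs involved, and it is stated under the assumption that these norms are finite.

A CME of finite norm is called *well specified*. This hypothesis is common in the analysis of kernel methods [10, 18, 19], where it is usually read as a smoothness condition. Shapley values make an unusual demand on it. The complement of a coalition is also a coalition, so the same two blocks of variables must be well specified in both directions. The blocks also have different sizes, so one feature must be embedded given all the others.

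We show that each demand is an obstruction, however smooth the distribution is. Our contributions are as follows.

**1.** We prove that well-specification in both directions puts every canonical correlation function in the RKHS and bounds the mutual information. For the RBF kernel, $M_\Gamma$ is therefore finite exactly when the features take finitely many values.

**2.** We give an integral test that decides whether a pair of kernels admits any well-specified CME. For universal input kernels on compact sets, the well-specified conditional distributions form either an empty set or a dense one.

**3.** We evaluate the test for the standard kernels and obtain sharp thresholds in the dimensions and in the tail of the output.

Section 2 gives background. Section 3 treats conditioning in both directions and Section 4 conditioning in one. Section 5 contains examples and Section 6 concludes. Proofs are in the appendix.

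## 2 Background Materials

**Notation.** The random vectors $X$ and $Y$ take values in Borel sets $\mathcal X\subseteq\mathbb R^p$ and $\mathcal Y\subseteq\mathbb R^q$, which carry kernels $k$ and $\ell$. Kernels are bounded and measurable, with separable RKHSs $\mathcal H_k$ and $\mathcal H_\ell$. We write $\mathcal H_X$ for the image of $\mathcal H_k$ in $L^2(P_X)$, with the quotient norm, and call $k$ *dense* if this image is dense. The space $\mathcal H_Y$ is defined in the same way. A law is *non-singular* if it is not concentrated on a Lebesgue null set. We write $a\asymp b$ if $a/b$ stays between two positive constants.

### 2.1 Conditional Mean Embeddings

Let $Tg=\mathbb E[g(Y)\mid X]$. This is a contraction from $L^2(P_Y)$ to $L^2(P_X)$, and its $L^2$ adjoint is $T^*h=\mathbb E[h(X)\mid Y]$. The CME is the function $\mu_{Y|X}(x)=\mathbb E[\ell(\cdot,Y)\mid X=x]$. Let $\mathcal H_\Gamma$ be the $\mathcal H_\ell$-valued RKHS with kernel $k(x,x')\,\mathrm{Id}$.

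**Definition 1.** The embedding $\mu_{Y|X}$ is *well specified* if it agrees $P_X$-almost everywhere with an element of $\mathcal H_\Gamma$. The least norm of such an element is $\|\mu_{Y|X}\|_\Gamma$, taken to be infinite if there is none. The embedding is *invariant* if $T\mathcal H_Y\subseteq\mathcal H_X$.

The space $\mathcal H_\Gamma$ is isometric to $\mathcal H_k\otimes\mathcal H_\ell$ [16, 17]. Well-specification therefore means that $T:\mathcal H_Y\to\mathcal H_X$ is Hilbert–Schmidt, and $\|\mu_{Y|X}\|_\Gamma$ is its Hilbert–Schmidt norm. Invariance is the older and weaker assumption of [6, 20]. By the closed graph theorem, it means that this operator is bounded.

**The constant in RKHS-SHAP.** For features indexed by $D=\{1,\dots,d\}$ and a product kernel, put
$$M_\Gamma=\max_{\varnothing\ne S\subsetneq D}\|\mu_{X_{S^c}|X_S}\|_\Gamma^2 .$$
Theorem 6 of [1] also includes $S=\varnothing$ and $S=D$. Its proof does not need them, because the observational and interventional value functions coincide there. Omitting them only weakens the assumption $M_\Gamma<\infty$.

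### 2.2 Kernels

We consider three families $k(x,x')=\kappa(x-x')$:

- the RBF kernel, $\kappa(x)=e^{-|x|^2/2}$;
- the rational quadratic kernel $\mathrm{RQ}_\beta$, $\kappa(x)=(1+|x|^2)^{-\beta}$ with $\beta>0$, where $\beta=1/2$ gives the inverse multiquadric;
- the Matérn kernels, whose RKHSs are Sobolev spaces.

Lengthscales amount to rescaling coordinates, and all results hold for any choice of them.

Each of these kernels has a positive spectral density $w$. Its RKHS consists of the functions
$$h(x)=\int e^{i\omega\cdot x}\hat h(\omega)\,d\omega\qquad\text{with}\qquad \|h\|^2=\int|\hat h|^2/w<\infty .$$
These functions vanish at infinity, and in the first two families they are real analytic. The kernels and their tensor products are dense for every law [21].

**Related work on well-specification.** The RBF space on a set with interior contains no nonzero constant [22]. As Fukumizu et al. [8] and Klebanov et al. [12] note, invariance therefore fails when $X$ and $Y$ are independent. This is the closest earlier observation. For deterministic dynamics, boundedness on the RBF space forces the map to be affine [9]. Li et al. [16] separate invariance from well-specification and derive rates without the latter. Colbrook et al. [4] give conditions for the operator of a given Markov kernel to be bounded or compact on a function space. Karvonen and Oates [11] describe other drawbacks of analytic kernels.

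The results on conditioning above exclude particular distributions or test a given one. We decide whether any distribution satisfies the assumption, which to our knowledge has not been done.

## 3 Conditioning in Both Directions

The *canonical functions* of $X$ are the eigenfunctions of $TT^*$ in $L^2(P_X)$ with nonzero eigenvalue. The constant function is one of them. Let $I(X;Y)$ be the mutual information and $\chi^2(X;Y)$ the chi-squared divergence of $P_{XY}$ from $P_X\otimes P_Y$. None of these objects depends on a kernel.

**Theorem 2 (Two-way embeddings).** *Let $k$ and $\ell$ be dense, and let $\mu_{Y|X}$ and $\mu_{X|Y}$ both be well specified. Then every canonical function of $X$ lies in $\mathcal H_X$, and so is bounded. Moreover,*
$$e^{I(X;Y)}\le 1+\chi^2(X;Y)\le\|\mu_{Y|X}\|_\Gamma\,\|\mu_{X|Y}\|_\Gamma. \tag{1}$$

The first claim uses the argument of Krein and Lax for operators on spaces with two norms [13, 15]. The second uses the classical expansion of $\chi^2$ in orthonormal bases [14], which entered kernel methods in [7]. The right inequality in (1) is sharp: if $\chi^2<\infty$ and $T$ is diagonalised by orthonormal bases of bounded functions, some dense kernels attain it.

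**Corollary 3 (The assumption of RKHS-SHAP).** *Let $d\ge2$.*

*(a) For a product of RBF or rational quadratic kernels, $M_\Gamma<\infty$ if and only if the feature distribution has finite support.*

*(b) For any product kernel that is dense on every coalition, $M_\Gamma\ge\max_S e^{I(X_S;X_{S^c})}$. If the features are Gaussian with a non-diagonal covariance, then $M_\Gamma=\infty$.*

The same argument applies to one step of a stationary Markov chain.

**Proposition 4 (Stationary chains).** *Let $X$ and $Y$ have the same law and carry the same dense kernel. If $T$ acts compactly on $\mathcal H_X$, then $1\in\mathcal H_X$. In particular, with an RBF or rational quadratic kernel, no stationary Markov chain with a non-singular marginal law has a well-specified transition embedding.*

## 4 Conditioning in One Direction

In one direction, the RKHSs need not contain constants. What matters is how cheaply they approximate them. If $g$ is close to $1$, so is its conditional expectation. A bounded operator $T$ can thus exist only if being close to $1$ is, up to a constant factor, no more expensive on the input side than on the output side.

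### 4.1 An existence criterion

**Formulation.** Fix a measurable weight $V:\mathcal Y\to[1,\infty)$ to describe the tail of the output. For bounded outputs we take $V=1$. A Markov kernel $Q$ from $\mathcal X$ to $\mathcal Y$ acts by $Qg(x)=\int g(y)\,Q(x,dy)$. We call it *admissible* if $\sup_xQV(x)<\infty$. It is *invariant* or *well specified* if it is, respectively, a bounded or a Hilbert–Schmidt operator from $\mathcal H_\ell$ to $\mathcal H_k$.

Define the *costs*
$$c_X(s)=\min\{\|h\|_{\mathcal H_k}^2:\ |h-1|\le e^{-s}\text{ on }\mathcal X\},$$
$$c_Y(s)=\min\{\|g\|_{\mathcal H_\ell}^2:\ |g-1|\le e^{-s}V\text{ on }\mathcal Y\}.$$
They are nondecreasing in $s$. A cost is *doubling* if it is finite and $c(2s)\le A\,c(s)$ for some $A$ and all large $s$.

**Theorem 5 (Existence criterion).** *Suppose that both costs are doubling. Then the following are equivalent.*

*(a) Some admissible Markov kernel is well specified.*

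*(b) $\displaystyle\int^{\infty}\frac{dc_X(s)}{c_Y(s)}<\infty$.*

*If $\mathcal X$ is compact and $\mathcal H_k$ is a dense subspace of $C(\mathcal X)$, they are also equivalent to the following.*

*(c) Every Markov kernel that is continuous in total variation is a limit of admissible well-specified ones, in total variation and uniformly in $x$.*

*Finally, if some admissible Markov kernel is invariant, then $c_X=O(c_Y)$.*

Comparing approximation costs to decide whether an operator exists is an idea from interpolation theory [2]. Here the operator must also be positive and preserve total mass exactly. We first build it from signed measures, and then restore positivity with a correction of rank one.

### 4.2 Thresholds for standard kernels

**Proposition 6 (The cost of a constant).** *On a bounded Borel subset of $\mathbb R^m$ of positive Lebesgue measure, with $V=1$, the following hold as $s\to\infty$.*

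*(a) For the RBF kernel, $c(s)\sim\dfrac{1}{(m/2)!}\Big(\dfrac{s}{\log s}\Big)^{m/2}$.*

*(b) For $\mathrm{RQ}_\beta$, $c(s)\asymp(\log s)^{\min(m,2\beta)}$ if $m\ne2\beta$, and $c(s)\asymp(\log s)^m/\log\log s$ if $m=2\beta$.*

*(c) For a Matérn kernel, $c$ is bounded.*

*On $\mathbb R^m$, with $V(y)=e^{a|y|^\alpha}$ and $a,\alpha>0$, the following holds.*

*(d) For the RBF kernel, $c(s)\asymp s^{m/\alpha}$ if $\alpha\le2$, and $c(s)\asymp(s/\log s)^{m/2}$ if $\alpha>2$.*

The leading constant in (a) depends on neither the set nor the lengthscales. Related growth rates for exact interpolation in one dimension appear in [5, 24].

**Theorem 7 (Dimension thresholds).** *Consider pairs $(X,Y)$ in $\mathbb R^p\times\mathbb R^q$ in which $X$ has a non-singular law.*

*(a) A pair with $Y$ bounded and $\mu_{Y|X}$ well specified exists exactly in the following cases.*

| | Matérn on $Y$ | $\mathrm{RQ}_{\beta'}$ on $Y$ | RBF on $Y$ |
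|---|---|---|---|
| **Matérn on $X$** | all $p,q$ | all $p,q$ | all $p,q$ |
| **$\mathrm{RQ}_\beta$ on $X$** | never | $\min(p,2\beta)<\min(q,2\beta')$ | all $p,q$ |
| **RBF on $X$** | never | never | $p<q$ |

*(b) Let both kernels be RBF, fix $\alpha>0$, and require only that $\mathbb Ee^{a|Y|^\alpha}<\infty$ for some $a>0$. If $\alpha>2$, a well-specified pair exists if and only if $p<q$. If $\alpha\le2$, one exists if and only if*
$$\alpha p<2q,\qquad\text{or}\qquad\alpha p=2q\ \text{ and }\ p\ge3 .$$
*An invariant pair can exist only if $\min(\alpha,2)\,p\le2q$.*

*(c) Let both kernels be RBF, let $p=q$, and let $Y$ be bounded. If $\mu_{Y|X}$ is invariant, then $\|T-\hat T\|_{\mathcal H_Y\to\mathcal H_X}\ge1$ for every compact operator $\hat T$.*

**Consequences.** Empirical CMEs have finite rank. In the setting of (c), their error in this operator norm is therefore at least one at every sample size.

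In kernel instrumental variable regression [19], suppose the kernels are RBF, the treatment is bounded and the instrument has a density. The first stage can then be well specified only if the instrument has fewer coordinates than the treatment.

Part (b) also rules out a natural repair of the RKHS-SHAP assumption. The robustness proof in [1] needs only the operator norms of the embeddings, so one might assume invariance in place of well-specification. Suppose that $d\ge3$, that the features have a joint density, and that some $X_j$ is sub-Gaussian. The coalition $S=D\setminus\{j\}$ has $p=d-1>1=q$, so with the RBF kernel even invariance fails.

## 5 Examples

**Example 1: The synthetic distributions of RKHS-SHAP.** The experiments of [1] use correlated Gaussian features and a Banana distribution. The latter has $X_1\sim N(0,v)$ and $X_2=b^{-1}(X_1^2-v)+Z$, where $b>0$ and $Z$ is an independent standard normal. Corollary 3 covers the Gaussian features. For the Banana distribution, $\chi^2(X_1;X_2)=\infty$ (Appendix A.5). In both cases $M_\Gamma=\infty$ for every bounded dense kernel, including kernels with an added constant.

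**Example 2: Binary features.** Take $d/2$ independent pairs of uniform signs, with correlation $\rho$ inside each pair. Let $S$ contain one sign from each pair. The quantity $1+\chi^2$ is multiplicative over independent pairs, so (1) gives $M_\Gamma\ge(1+\rho^2)^{d/2}$ for every dense kernel. Even when finite, the constant can be exponential in $d$.

**Example 3: Random coefficients.** Let $Y=ZX$, where $Z$ is a $q\times p$ matrix independent of $X$. Let its entries be independent and uniform on $[-\delta,\delta]$, with $pq\delta^2<1$. For unit-lengthscale RBF kernels, Appendix A.5 shows that
$$\|\mu_{Y|X}\|_\Gamma^2\le C\int_{\mathbb R^q}|\omega|^{-p}e^{-(1-pq\delta^2)|\omega|^2/2}\,d\omega. \tag{2}$$
The integral is finite exactly when $p<q$. This model attains the threshold of Theorem 7(a).

## 6 Conclusion, limitations, and future directions

We determined the distributions for which the observational robustness bound of RKHS-SHAP is finite under the RBF kernel, and gave lower bounds on its constant that hold for all dense kernels. We also determined when the standard kernels admit a well-specified CME with a bounded output.

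These results concern a hypothesis. They do not show that RKHS-SHAP is unstable, and they leave its interventional bound untouched. The costs in Proposition 6 grow slowly, which is consistent with good performance in the misspecified regime [16].

Adding a constant to the input kernel, in the spirit of the centring in [12], removes the obstruction of Section 4. Theorem 2 still applies to such kernels. For them we have only necessary conditions for $M_\Gamma<\infty$, and a full characterisation is open. So is an existence criterion for costs that are not doubling.

## A Proofs

The letter $C$ denotes a constant that may change from line to line.

### A.1 Proofs of Theorem 2, Corollary 3 and Proposition 4

**Proposition A.1.** *Let $\mathcal H_X$ be dense in $L^2(P_X)$. Let $L$ be a bounded operator on $L^2(P_X)$ that acts compactly on $\mathcal H_X$, and let $\sigma\ne0$ be real. If $L-\sigma$ and $L^*-\sigma$ have the same null space $\mathcal N$ in $L^2(P_X)$, then $\mathcal N\subseteq\mathcal H_X$.*

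*Proof.* By the Fredholm alternative, $(L-\sigma)\mathcal H_X$ has finite codimension in $\mathcal H_X$, equal to $\dim(\mathcal N\cap\mathcal H_X)$. Each $u\in\mathcal N$ gives a functional $\langle u,\cdot\rangle_{L^2}$ on $\mathcal H_X$ that vanishes on this range. By density, different $u$ give different functionals. Hence $\dim\mathcal N\le\dim(\mathcal N\cap\mathcal H_X)<\infty$. ∎

*Proof of Theorem 2.* The operator $TT^*$ is self-adjoint on $L^2(P_X)$ and compact on $\mathcal H_X$. Proposition A.1 gives the first claim.

The inclusion $\mathcal H_X\to L^2(P_X)$ is compact and injective, with dense range. So $L^2(P_X)$ has an orthonormal basis $(e_i)$ such that $(\sqrt{\lambda_i}\,e_i)$ is an orthonormal basis of $\mathcal H_X$, with $\lambda_i>0$. Choose $(f_j,\lambda_j')$ similarly for $Y$, and put $t_{ij}=\mathbb E[e_i(X)f_j(Y)]$. Then
$$\|\mu_{Y|X}\|_\Gamma^2=\sum_{i,j}t_{ij}^2\frac{\lambda_j'}{\lambda_i},\qquad\|\mu_{X|Y}\|_\Gamma^2=\sum_{i,j}t_{ij}^2\frac{\lambda_i}{\lambda_j'}. \tag{3}$$
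By Cauchy–Schwarz, $\sum t_{ij}^2\le\|\mu_{Y|X}\|_\Gamma\|\mu_{X|Y}\|_\Gamma$.

Thus $r=\sum t_{ij}\,e_i\otimes f_j$ lies in $L^2(P_X\otimes P_Y)$. For all square-integrable $u$ and $v$ it satisfies $\mathbb E[u(X)v(Y)]=\iint uvr\,dP_XdP_Y$. So $r$ is the density of $P_{XY}$, and $1+\chi^2=\sum t_{ij}^2$. Jensen's inequality gives $I=\mathbb E\log r(X,Y)\le\log\mathbb E\,r(X,Y)=\log(1+\chi^2)$.

For sharpness, take bases of bounded functions in which $(t_{ij})$ is diagonal. Choose positive weights with $\lambda_i=\lambda_i'$ whenever $t_{ii}\ne0$, small enough that the kernels $\sum\lambda_ie_i\otimes e_i$ and $\sum\lambda_j'f_j\otimes f_j$ are bounded. Both sums in (3) then equal $1+\chi^2$. ∎

*Proof of Corollary 3.* (a) Suppose $M_\Gamma<\infty$, and apply Theorem 2 to $(X_j,X_{D\setminus\{j\}})$. Some $h$ in the RKHS of the $j$th kernel has $h(X_j)=1$ almost surely. As $h$ is analytic on $\mathbb R$ and vanishes at infinity, the set $\{h=1\}$ is finite. So each feature takes finitely many values. Conversely, for a finite support each $\mathcal H_{X_S}$ equals the finite-dimensional space $L^2(P_{X_S})$.

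(b) The inequality follows from (1). In the Gaussian case, choose $X_j$ correlated with another feature. Conditional means are linear, so $X_j-\mathbb EX_j$ is an eigenfunction of $TT^*$ for the pair $(X_j,X_{D\setminus\{j\}})$. Its eigenvalue is the squared multiple correlation, which is positive. This canonical function is unbounded, so $M_\Gamma=\infty$. ∎

*Proof of Proposition 4.* A contraction on a Hilbert space has the same fixed vectors as its adjoint. Apply Proposition A.1 with $L=T$ and $\sigma=1$. For the last claim, an analytic function on $\mathbb R^p$ that vanishes at infinity equals $1$ only on a Lebesgue null set. ∎

### A.2 Proof of Theorem 5

We first show that the cheapest approximations of $1$ at different accuracies are almost orthogonal. We then obtain signed measures dual to them. These two facts give the two directions of the theorem.

The minimum defining a finite cost is attained, because the feasible set is closed and convex. The function $\varepsilon\mapsto c(\log(1/\varepsilon))^{1/2}$ is convex, so $c$ is continuous.

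**Proposition A.2 (Almost orthogonality).** *Let $c$ be an unbounded doubling cost with minimisers $g_s$. For large $n$, choose $s_n$ with $c(s_n)=4^n$. Then $s_{n+j}\ge2s_n$ for some fixed $j$, and the map $(a_n)\mapsto\sum a_n2^{-n}g_{s_n}$ is bounded from $\ell^2$ to the RKHS.*

*Proof.* If $4^j>A$, then $c(2s_n)<c(s_{n+j})$, which gives the first claim.

Minimality of $g_s$ gives $\langle g_s,g\rangle\ge\|g_s\|^2$ for each $g$ feasible at level $s$. In particular, $\langle g_s,g_t\rangle\ge0$ for $t\ge s$. If $t\ge s+2$, then $2g_{s+2}-g_t$ is feasible at level $s$, because $3e^{-2}<1$. For large $s$ it follows that
$$\langle g_s,g_t\rangle\le2\|g_s\|\|g_{s+2}\|\le2\sqrt A\,c(s).$$
For $s\le t\le s+2$, the same bound follows from Cauchy–Schwarz. The Gram matrix of the vectors $2^{-n}g_{s_n}$ thus has entries between $0$ and $2\sqrt A\,2^{-|n-n'|}$. It is bounded on $\ell^2$ by Schur's test. ∎

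For a finite signed measure $\nu$ on $\mathcal Y$, write $\mu_\nu=\int\ell(\cdot,y)\,d\nu(y)$.

**Proposition A.3 (Dual measures).** *If $0<c_Y(s)<\infty$, there is a finitely supported signed measure $\nu$ with*
$$\nu(\mathcal Y)=1,\qquad\int V\,d|\nu|\le e^s,\qquad\|\mu_\nu\|^2\le2/c_Y(s).$$

*Proof.* The ball of radius $r=(c_Y(s)/2)^{1/2}$ in $\mathcal H_\ell$ is weakly compact and contains no feasible function. Each pointwise constraint is weakly closed. So the constraints at finitely many points $y_1,\dots,y_J$ already exclude the whole ball.

Its image in $\mathbb R^J$ under evaluation is then a compact convex set disjoint from the box $\prod_i[1-e^{-s}V(y_i),\,1+e^{-s}V(y_i)]$. A strictly separating functional is a signed measure $\nu$ on these points with
$$r\|\mu_\nu\|<\nu(\mathcal Y)-e^{-s}\int V\,d|\nu| .$$
In particular $\nu(\mathcal Y)>0$, and we divide by it. ∎

**Necessity.** Let $Q$ be admissible and invariant, and put $M=\sup QV$. Let $g_s$ be the minimisers for $c_Y$. Since $Q$ is positive and $Q1=1$, we have $|Qg_s-1|\le Me^{-s}$. Hence
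$$c_X(s-\log M)\le\|Qg_s\|^2\le\|Q\|^2c_Y(s). \tag{4}$$
By doubling, $c_X=O(c_Y)$. If $c_Y$ is bounded, then so is $c_X$, and (b) holds.

Now let $c_Y$ be unbounded and let $Q$ be Hilbert–Schmidt. Its composition with the map of Proposition A.2 is Hilbert–Schmidt, so $\sum4^{-n}\|Qg_{s_n}\|^2<\infty$. For large $n$ we have $s_{n+j}-\log M\ge s_n$, so (4) gives $\sum4^{-n}c_X(s_n)<\infty$. Since
$$\int_{s_n}^{s_{n+1}}\frac{dc_X}{c_Y}\le4^{-n}c_X(s_{n+1}),$$
condition (b) follows.

**Sufficiency.** Assume (b). If $c_X$ is bounded, a weak limit of minimisers shows that $1\in\mathcal H_k$. Any admissible $Q$ that does not depend on $x$ is then well specified.

Otherwise, choose $t_n$ with $c_X(t_n)=4^n$. Let $h_n$ be the corresponding minimisers and put $\varepsilon_n=e^{-t_n}$. Let $\nu_n$ be the measure from Proposition A.3 at level $t_n/2$. The $t_n$ grow at least geometrically by Proposition A.2, so
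$$\sum_n\varepsilon_n\int V\,d|\nu_n|\le\sum_ne^{-t_n/2}<\infty. \tag{5}$$
Take $N$ large enough that $h_N\ge1/2$ and $\eta:=4\sum_{n\ge N}\varepsilon_n|\nu_n|(\mathcal Y)<1$.

Let $\pi_1,\dots,\pi_J$ be probability measures that integrate $V$. Let $v_1,\dots,v_J\in\mathcal H_k$ be nonnegative with sum $h_N$. For (a), the choice $J=1$ suffices. Define
$$Q(x,\cdot)=(1-\eta)\sum_{i=1}^Jv_i(x)\pi_i+\sum_{n\ge N}\Big[(h_{n+1}-h_n)(x)\,\nu_n+4\varepsilon_nh_N(x)\,|\nu_n|\Big]. \tag{6}$$
Each bracket is a nonnegative measure, because $|h_{n+1}-h_n|\le2\varepsilon_n\le4\varepsilon_nh_N$. By (5), the series converges and $\sup QV<\infty$. Since $h_n\to1$, the total mass is
$$(1-\eta)h_N+(1-h_N)+\eta h_N=1 .$$
So $Q$ is an admissible Markov kernel.

Up to an operator of finite rank, $Q$ acts as $g\mapsto\sum_{n\ge N}\langle g,\mu_{\nu_n}\rangle(h_{n+1}-h_n)$. This is the composition of
$$g\mapsto\big(2^n\langle g,\mu_{\nu_n}\rangle\big)_n\qquad\text{and}\qquad(a_n)\mapsto\sum a_n2^{-n}(h_{n+1}-h_n).$$
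The second map is bounded by Proposition A.2. The first is Hilbert–Schmidt, because
$$\sum_{n\ge N}4^n\|\mu_{\nu_n}\|^2\le2A\sum_{n\ge N}\frac{4^n}{c_Y(t_n)}\le\frac{8A}3\int_{t_{N-1}}^\infty\frac{dc_X}{c_Y}<\infty .$$
This proves (a).

**Density.** Let $\mathcal X$ be compact. A Markov kernel that is continuous in total variation is uniformly close to some $\sum_{i\le J}u_i(x)\pi_i$, where $(u_i)$ is a continuous partition of unity. After a small perturbation, each $u_i$ is strictly positive and each $\pi_i$ integrates $V$.

For $i<J$, choose $v_i\in\mathcal H_k$ uniformly close to $u_i$, and put $v_J=h_N-\sum_{i<J}v_i$. For large $N$, all the $v_i$ are positive and close to the $u_i$. The series in (6) has mass $1-(1-\eta)h_N$, which tends to zero uniformly as $N\to\infty$. So (6) gives the required approximation. If $1\in\mathcal H_k$, use $1$ in place of $h_N$, set $\eta=0$ and omit the series.

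Thus (b) implies (c), and (c) clearly implies (a). ∎

### A.3 Proof of Proposition 6

Part (c) holds because Sobolev spaces contain all smooth compactly supported functions. For the other parts we use two tools.

The first is the Remez inequality of Brudnyi and Ganzburg [3]. If $B\subset\mathbb R^m$ is a convex body, $E\subseteq B$ has positive measure, and $F$ is a polynomial of degree at most $n$, then
$$\sup_B|F|\le\big(4m|B|/|E|\big)^n\sup_E|F|. \tag{7}$$

The second applies when $\kappa\ge0$ and $h\ge1/2$ on a ball $B$ of radius $R$. Pairing $h$ with the mean embedding of the uniform law on $B$ gives $1/4\le\|h\|^2|B|^{-2}\iint_{B\times B}k$. Therefore
$$\|h\|^2\ge\frac{|B|}{4\int_{|x|\le2R}\kappa(x)\,dx}. \tag{8}$$

Let $K$ denote the bounded set in the statement, and suppose that $|x|\le r$ on $K$.

**Part (a), upper bound.** By [22], the RBF space consists of the functions $h=e^{-|x|^2/2}F$ with $F=\sum_\gamma a_\gamma x^\gamma$ and
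$$\|h\|^2=\|F\|_*^2:=\sum_\gamma\gamma!\,a_\gamma^2<\infty .$$
Write $F_{\le n}$ for the Taylor polynomial of degree $n$. Put $U=e^{|x|^2/2}$ and $G_N=e^{-|x|^2/2}U_{\le2N}$.

The part of $U$ of degree $2n$ has squared norm $\sum_{|\gamma|=n}(2\gamma)!/(4^n\gamma!^2)$. This is the coefficient of $z^n$ in $(1-z)^{-m/2}$. Summing over $n\le N$, and using Taylor's theorem for the exponential, we get
$$\|G_N\|^2\sim\frac{N^{m/2}}{(m/2)!},\qquad0\le1-G_N(x)\le\min\Big\{1,\frac{(|x|^2/2)^{N+1}}{(N+1)!}\Big\}. \tag{9}$$
For $\delta>0$ and $N=\lceil(1+\delta)s/\log s\rceil$, the function $G_N$ is feasible once $s$ is large. Letting $\delta\to0$ gives the upper bound.

**Part (a), lower bound.** Let $h=e^{-|x|^2/2}F$ be the minimiser and put $N=\lfloor s/\log s\rfloor$. Then $e^{-s}\le N^{-N}$, and the upper bound gives $\|F\|_*\le2^N$ for large $s$. For $|x|\le r$, Cauchy–Schwarz gives
$$|F-F_{\le2N}|\le\|F\|_*\Big(\sum_{j>2N}\frac{r^{2j}}{j!}\Big)^{1/2}\le C^NN^{-N}.$$
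By (9), also $|U-U_{\le2N}|\le C^NN^{-N}$ there.

Put $\Delta=F-U$. On $K$ we have $|\Delta|\le e^{r^2/2}e^{-s}$, and hence $|\Delta_{\le2N}|\le C^NN^{-N}$. By (7), a bound of this form holds on $[-1,1]^m$. Expanding in products of Chebyshev polynomials shows that it also holds for each coefficient of $\Delta_{\le2N}$.

Fix $\delta\in(0,1)$ and put $L=\lfloor(1-\delta)N\rfloor$. For $|\gamma|\le2L$ we have $\gamma!\le(2N)^{2(1-\delta)N}$. Therefore $\|\Delta_{\le2L}\|_*^2\le C^NN^{-2\delta N}\to0$, and
$$\|h\|\ge\|F_{\le2L}\|_*\ge\|U_{\le2L}\|_*-o(1)=\|G_L\|-o(1).$$
Apply (9) and let $\delta\to0$.

**Part (d).** Let $\alpha\le2$. If $|y|^2\le N/4$, then (9) gives $1-G_N\le(e/8)^{N+1}\le e^{-N}$. Elsewhere, $1-G_N\le1\le Ve^{-a(N/4)^{\alpha/2}}$. So $G_N$ is feasible for some $N\asymp s^{2/\alpha}$, which gives the upper bound. Every feasible function is at least $1/2$ on a ball of radius $R\asymp s^{1/\alpha}$, so (8) gives the lower bound.

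Let $\alpha>2$. Split instead at $|y|^2=N^\theta$, with $2/\alpha<\theta<1$. The same argument gives $1-G_N\le Ve^{-(N\log N)/C}$, and hence the upper bound. The lower bound follows from (a) on the unit ball.

**Part (b), upper bound.** The spectral density of $\mathrm{RQ}_\beta$ is a multiple of $|\omega|^{\beta-m/2}\mathsf K_{\beta-m/2}(|\omega|)$, where $\mathsf K$ is the modified Bessel function [23]. For $|\omega|\ge1$, it is comparable to a power of $|\omega|$ times $e^{-|\omega|}$. For $|\omega|\le1$,
$$w(\omega)\asymp\begin{cases}1,&m<2\beta,\\ \log(2/|\omega|),&m=2\beta,\\ |\omega|^{2\beta-m},&m>2\beta.\end{cases}$$

Put $R=\log s$, and define
$$\zeta(z)=\sum_{j=1}^m\cosh(z_j/4),\qquad u(z)=1-\exp\big(-ms^2/\zeta(z)\big).$$
For real $x$ with $|x|\le2R$ we have $\zeta(x)\le ms$, so $|u(x)-1|\le e^{-s}$.

For $z=x+iy$ with $|y|\le2$ we have $\operatorname{Re}\zeta(z)\ge\frac14e^{|x|/(4\sqrt m)}$. Since $|1-e^{-\xi}|\le\min(2,|\xi|)$ when $\operatorname{Re}\xi\ge0$, it follows that
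$$|u(z)|\le\min\big\{2,\ 4ms^2e^{-|x|/(4\sqrt m)}\big\}.$$
Thus $\int|u(x+iy)|\,dx\le CR^m$. Shifting the contour gives $|\hat u(\omega)|\le CR^me^{-2|\omega|}$.

Fix a smooth probability density supported in the unit ball, dilate it by $R$, and let $h$ be its convolution with $u$. Then $h$ is feasible once $R\ge r$, and
$$\|h\|^2\le CR^{2m}\int\frac{(1+R|\omega|)^{-4m}e^{-4|\omega|}}{w(\omega)}\,d\omega .$$
The region $|\omega|\ge1$ contributes $O(1)$. On $|\omega|\le1$, the substitution $\xi=R\omega$ gives $O(R^m)$, $O(R^m/\log R)$ and $O(R^{2\beta})$ in the three cases. In the middle case we use $1/\log(2/|\omega|)\le C(1+R|\omega|)/\log R$.

**Part (b), lower bound.** We use a standard propagation of smallness argument. Let $h$ be the minimiser. By the decay of $w$, it extends holomorphically to $|\operatorname{Im}z|<1/2$, with $|h(z)|\le C\|h\|$ for $|\operatorname{Im}z|\le1/4$. By the upper bound, $F=(h-1)/s$ satisfies $|F|\le1$ on this smaller tube when $s$ is large.

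Put $\rho=(8m)^{-2}$. Let $B$ be a real ball of radius at most $\rho/4$. Suppose that $|F|\le\varepsilon\le1$ on a subset of $B$ of at least half its measure. By Cauchy's estimate on complex lines, the Taylor polynomial of degree $n$ at the centre is within $\rho^n$ of $F$ on $B$. Hence (7) gives
$$\sup_B|F|\le\rho^{-n/2}(\varepsilon+\rho^n)+\rho^n .$$
Taking the largest $n$ with $\rho^n\ge\varepsilon$, we obtain $\sup_B|F|\le24m\sqrt\varepsilon$.

By the Lebesgue density theorem, $K$ fills at least half of some such ball $B_0$. Each point within distance $R\ge1$ of its centre is reached by a chain of at most $C_1R$ translates of $B_0$, each overlapping at least half of the previous one. Iterating the last bound along the chain gives
$$|F|\le(24m)^2\exp\big(-s\,2^{-C_1R}\big)$$
at all these points. For $R=(\log_2s)/(2C_1)$ and large $s$, it follows that $|h-1|\le(24m)^2se^{-\sqrt s}\le1/2$ on a ball of radius $R$.

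Now apply (8). In the three cases, $\int_{|x|\le2R}\kappa$ has order $1$, $\log R$ and $R^{m-2\beta}$. This matches the upper bound. ∎

### A.4 Proof of Theorem 7

**Reduction to Theorem 5.** For a bounded output, let $\mathcal Y$ be a closed ball containing it and let $V=1$. For part (b), let $\mathcal Y=\mathbb R^q$ and $V=e^{a|y|^\alpha}$. Recall that the RKHS of a restricted kernel consists of the restrictions of the original functions, with the quotient norm.

Suppose that $\mu_{Y|X}$ is invariant, and let $Q$ be a regular conditional distribution of $Y$ given $X$. For $g\in\mathcal H_\ell$, let $\tilde Tg\in\mathcal H_k$ be the representative of $Tg$ of least norm. On a set $\mathcal X_0$ of full $P_X$-measure, $QV$ is finite and $\tilde Tg=Qg$ for all $g$ in a countable dense set. By continuity, the identity holds on $\mathcal X_0$ for every $g$.

Since $P_X$ is non-singular, the set
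$$K=\{x\in\mathcal X_0:\ |x|\le M,\ QV(x)\le M\}$$
has positive Lebesgue measure for some $M$. The restriction of $Q$ to $K$ is admissible and invariant. It is well specified if $\mu_{Y|X}$ is.

Conversely, an admissible well-specified Markov kernel on the unit ball of $\mathbb R^p$ gives a well-specified pair when $X$ is uniform on that ball. All the costs in Proposition 6 are doubling, so it remains to evaluate the integral test.

**Parts (a) and (b).** If $c_X$ is bounded, the test holds. If only $c_Y$ is bounded, it fails. Otherwise, Fubini's theorem gives
$$\int_{s_0}^\infty\frac{dc_X}{c_Y}=\int_{s_0}^\infty\big(c_X(s)-c_X(s_0)\big)\,d\big(-1/c_Y(s)\big).$$
Either cost may therefore be replaced by a comparable increasing function.

For two RBF kernels with a bounded output, or with $\alpha>2$, put $t=s/\log s$. The test becomes $\int^\infty t^{(p-q)/2-1}dt<\infty$, which means $p<q$.

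For $\alpha\le2$, the test becomes
$$\int^\infty s^{p/2-q/\alpha-1}(\log s)^{-p/2}\,ds<\infty ,$$
which is the stated condition. The restriction on invariant pairs follows from $c_X=O(c_Y)$.

For two rational quadratic kernels, put $t=\log s$. The costs are powers of $t$, possibly divided by $\log t$. If the exponents differ, the integral converges exactly when the input exponent is smaller. If they agree, it is at least a multiple of $\int^\infty dt/(t\log t)=\infty$.

The two mixed cases follow because the RBF cost grows faster than every power of $\log s$.

**Part (c).** Let $g_s$ be the minimisers for $c_Y$. The unit vectors $e_s=g_s/\|g_s\|$ tend to zero pointwise on $\mathcal Y$, and hence weakly. Their images in $\mathcal H_Y$ have norm at most one, and $\hat Te_s\to0$ by compactness.

Since $V=1$, the function $\tilde Tg_s$ is within $e^{-s}$ of $1$ on $K$. Proposition 6(a) with $p=q$ gives
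$$\|Te_s\|_{\mathcal H_X}^2\ge c_X(s)/c_Y(s)\to1 .$$
Hence $\|T-\hat T\|\ge1$. ∎

### A.5 Calculations for Section 5

**The Banana distribution.** Put $W=b^{-1}(X_1^2-v)$, $\tau=b/(2v)$ and $I_n=[n,n+1)$. The chi-squared density gives $P(W\in I_n)\asymp n^{-1/2}e^{-\tau n}$. It also gives $P(W\ge t)\le C(1+|t|)^{-1/2}e^{-\tau t}$ for all real $t$.

Using $1+n\le(1+|n-Z|)(1+|Z|)$ and integrating over $Z$, we obtain $P(X_2\in I_n)\le Cn^{-1/2}e^{-\tau n}$. Moreover, $P(X_2\in I_n\mid W\in I_n)\ge P(0\le Z\le1)$. Bessel's inequality, applied to the indicators of disjoint rectangles, gives
$$1+\chi^2(X_1;X_2)\ge\sum_{n\ge1}\frac{P(W\in I_n,\ X_2\in I_n)^2}{P(W\in I_n)\,P(X_2\in I_n)} .$$
The terms are bounded away from zero, so the sum is infinite.

**Random coefficients.** Let $w_p$ and $w_q$ be the standard normal densities on $\mathbb R^p$ and $\mathbb R^q$. They are the spectral densities of the two kernels. Put $\varphi_\omega(x)=\mathbb Ee^{i\omega\cdot Zx}$. Then $Qg=\int\hat g(\omega)\varphi_\omega\,d\omega$, so in the complexified spaces
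$$\|Q\|_{\mathrm{HS}}^2=\int\|\varphi_\omega\|_{\mathcal H_k}^2\,w_q(\omega)\,d\omega .$$
For $\omega\ne0$, the function $\hat\varphi_\omega$ is the density of $Z^\top\omega$. This vector has independent coordinates, each with density at most $\sqrt q/(2\delta|\omega|)$. Its squared length is at most $pq\delta^2|\omega|^2$. Hence
$$\|\varphi_\omega\|_{\mathcal H_k}^2=\int\hat\varphi_\omega^2/w_p\le C|\omega|^{-p}e^{pq\delta^2|\omega|^2/2},$$
which proves (2). ∎
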